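# On the Smallest Broadcast that Reverses a Consensus of Coevolving Actions and Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how little broadcasting can move a population with coevolving actions and opinions from one consensus to the other, and what is lost when each agent must be targeted either fully or not at all. Agents are homogeneous, with weight $\lambda$ on their own action and weight $\beta>1/3$ on opinions. For undirected networks, we bound the input from below in terms of $g$, the expected number of visits to its starting node of a random walk that stops with probability $\lambda$ at each step. On $d$-dimensional tori, letting first the size diverge and then $\lambda\to0$, we determine the optimum with its leading constant. Graded targeting needs an input of $\lambda^2(g-1)$ per agent. All-or-nothing targeting needs a fraction $\lambda^2g(g-1)$ of the agents if $d\ge2$, and $\sqrt{2\lambda}/\log(1/\lambda)$ on the ring. Regular expanders need at least order $\lambda$.

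## I. Introduction

In the coevolutionary model of [2], each individual revises a binary action and a continuous opinion in response to their neighbors. Two ways of reversing a consensus have been studied for it. In [3], a set of agents is made committed. Finding a smallest such set is NP-complete, and a closed formula is available for the complete graph, where the required fraction is of order $\lambda$ for small $\lambda$. In [1], a broadcast replaces a share $\gamma_i$ of what agent $i$ hears from peers. There, $\gamma_i$ is restricted to $\{0,1\}$, and a small target set is sought by a randomized heuristic and then shrunk by feedback.

These results do not say how small the optimum is on a sparse network, what determines it, or what the binary restriction costs. Related questions have been studied for threshold models without opinions. Cascades are stopped by cohesive sets [4], and symmetric weights give a conservation law along activation orders [5]. Strict majority dynamics on a $d$-dimensional torus needs a seed fraction $1/(d+1)$ [6], [7], and partial incentives can outperform all-or-nothing ones [8]. Those answers do not transfer, because opinions carry influence over distances of order $\lambda^{-1/2}$ and the broadcast itself changes how that influence travels.

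This paper makes three contributions. First, we prove a lower bound for homogeneous agents on undirected networks. It comes from an *echo*: an agent's action shifts their neighbors' opinions, which then reinforce that action. Second, we show that on large tori, as $\lambda\to0$, a weak uniform broadcast attains this bound. Third, in the same limit, we construct asymptotically optimal binary target sets. For $d\ge2$, the binary restriction costs exactly the factor $g$, which tends to $1.516\ldots$ for $d=3$ and diverges logarithmically for $d=2$. The binary results also apply to the committed minorities of [3] under joint control.

## II. Model and Problem Statement

### A. Coevolutionary Model with a Broadcast

Each agent $i\in\mathcal V=\{1,\dots,n\}$, $n\ge2$, has an action $x_i\in\{-1,1\}$ and an opinion $y_i\in[-1,1]$. We write $z=(x,y)$. Actions are observed through a stochastic matrix $A$, and opinions are shared through a stochastic matrix $W$. Given $\lambda\in(0,1)$ and $\beta\in(0,1]$, set
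$$r=1-\lambda,\qquad \kappa=\frac{1-\beta}{2\beta}.$$
The message $+1$ is broadcast with intensities $\gamma\in[0,1]^n$. By [1, Proposition 1], an active agent computes $\mu_i=r[(1-\gamma_i)(Wy)_i+\gamma_i]$ and updates to
$$x_i^+=\operatorname{sgn}\big(\mu_i+\kappa(Ax)_i\big),\qquad y_i^+=\mu_i+\lambda x_i^+. \tag{1}$$
The current action is kept at a tie.

**Assumption 1.** Initially $x=y=-\mathbf 1$, and every agent is activated infinitely often.

**Assumption 2.** It holds that $\kappa<r$. The network is undirected: there are weights $\nu_i>0$ with $\nu_ia_{ij}=\nu_ja_{ji}$ and $\nu_iw_{ij}=\nu_jw_{ji}$.

If $\kappa\ge r$, no broadcast changes any action. If $\beta>1/3$, then $\kappa<r$ for all small $\lambda$.

### B. Problem Statement

A constant input $\gamma$ is *successful* if $x(t)=\mathbf 1$ for all large $t$. Lemma 1 below shows that this does not depend on the activation sequence. A *binary* input is the indicator of a target set $\mathcal C$.

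**Problem 1.** Determine the minimal graded and binary inputs per agent,
$$\rho^{\rm gr}=\inf\Big\{\tfrac1n\textstyle\sum_i\gamma_i:\ \gamma\text{ successful}\Big\},\qquad \rho^{\rm bin}=\min\Big\{\tfrac{|\mathcal C|}{n}:\ \mathbf 1_{\mathcal C}\text{ successful}\Big\}.$$

## III. General Undirected Networks

Let $\Gamma=\operatorname{diag}(\gamma)$ and define
$$G^\gamma=\sum_{k\ge0}\big(r(I-\Gamma)W\big)^k,\qquad G=G^0,\qquad g_i=G_{ii},\qquad \bar g=\max_i g_i.$$
Each entry of $G^\gamma$ is a sum over walks and is non-increasing in $\gamma$. The rows of $G$ sum to $1/\lambda$, so $1\le\bar g\le1/\lambda$. Splitting a walk at its first visit to $j$ shows that the walks from $i$ that reach $j$ only at their last step have total weight $G_{ij}/g_j\le1$. We also use the resolvent identity
$$G-G^\gamma=r\,G\,\Gamma\, W G^\gamma. \tag{2}$$

For $S\subseteq\mathcal V$, put $x^S=\mathbf 1-2\cdot\mathbf 1_S$ and $u^S=\lambda G^\gamma\mathbf 1_S$. With actions frozen at $x^S$, the unique stationary opinion vector is $y^S=\mathbf 1-2u^S$. At this state, the argument of the sign in (1) for $i\in S$ equals
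$$\delta_i(S)=1+\lambda-2u_i^S+\kappa(Ax^S)_i. \tag{3}$$
A nonempty set $S$ is *blocking* if $\delta_i(S)\le0$ for all $i\in S$. These sets play the role of the cohesive sets of [4]. The next lemma uses the monotonicity argument of [1], [3].

**Lemma 1.** *Under Assumption 1, $\gamma$ is successful if and only if there is no blocking set.*

*Proof.* The map $F$ that applies (1) to all agents is order-preserving. If $S$ is blocking, then $F(x^S,y^S)\le(x^S,y^S)$. Hence $z(t)\le(x^S,y^S)$ for all $t$, and $\gamma$ fails.

Conversely, if $z\le F(z)$ and $z'$ results from updating some agents, then $z\le z'\le F(z)\le F(z')$. The trajectory is therefore non-decreasing. So $x(t)$ eventually equals some $x^S$, and $y(t)\to y^S$. Each $i\in S$ keeps action $-1$ at infinitely many activations, which gives $\delta_i(S)\le0$. Thus $S$ is empty or blocking. ∎

**Remark 1.** The first half of the proof also applies to any time-varying input $\gamma(t)\le\gamma$. Hence every successful control law, in open or closed loop, targets at least $n\rho^{\rm bin}$ distinct agents.

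**Remark 2.** If $\gamma_i=1$ and $i\in S$, then $u_i^S=\lambda$ and $\delta_i(S)\ge r-\kappa>0$. So blocking sets contain no fully targeted agent. Such an agent jumps to $(1,1)$ at their first activation and stays there. Consequently, $\rho^{\rm bin}$ is also the minimal committed fraction under the joint control of [3].

**Theorem 1.** *Under Assumptions 1–2, every successful input satisfies*
$$\lambda^2\sum_i\nu_i(g_i-1)\le(1+3\lambda\bar g)\sum_i\nu_i\gamma_i. \tag{4}$$
*If $\gamma=\mathbf 1_{\mathcal C}$, then moreover*
$$\lambda^2\sum_i\nu_i(g_i-1)\le\sum_{j\in\mathcal C}\nu_j\Big(\frac1{g_j}+3\lambda\bar g\Big). \tag{5}$$

*Proof.* Since no set is blocking, we can remove agents one at a time and label them so that $\delta_i(S_i)>0$ for $S_i=\{i,\dots,n\}$. As is done for threshold models [5], we sum along this order.

Write $\langle f\rangle=\sum_i\nu_if_i$ and define
$$B=WG^\gamma,\qquad h=\mathbf 1-\lambda G^\gamma\mathbf 1=rG^\gamma\gamma\ge0.$$
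Then $\nu_iB_{ij}=\nu_jB_{ji}$ and $\lambda B\mathbf 1=\mathbf 1-Wh\le\mathbf 1$. From $G^\gamma=I+r(I-\Gamma)B$ we get
$$u_i^{S_i}\ge\lambda+r\lambda\sum_{j\ge i}B_{ij}-r\gamma_i.$$
Inserting this in (3),
$$0<r\Big(1-2\lambda\sum_{j\ge i}B_{ij}+2\gamma_i\Big)+\kappa\Big(1-2\sum_{j\ge i}a_{ij}\Big).$$
Multiply by $\nu_i$ and sum over $i$. By symmetry, the last term contributes $-\kappa\sum_i\nu_ia_{ii}\le0$, while
$$2\lambda\sum_i\nu_i\sum_{j\ge i}B_{ij}=\langle\mathbf 1\rangle-\langle h\rangle+\lambda\sum_i\nu_iB_{ii}.$$
Therefore
$$\lambda\sum_i\nu_iB_{ii}<\langle h\rangle+2\langle\gamma\rangle. \tag{6}$$

We now compare $B$ with $B^0=WG=(G-I)/r$, whose entries are at most $\bar g$ and whose rows sum to $1/\lambda$. By (2), $B^0-B\le B^0\Gamma B^0$ entrywise, so
$$\lambda\sum_i\nu_i(B^0-B)_{ii}\le\lambda\sum_j\nu_j\gamma_j\sum_i(B^0_{ji})^2\le\bar g\langle\gamma\rangle.$$
Together with (6), this yields
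$$\lambda^2\sum_i\nu_i(g_i-1)\le\lambda\langle h\rangle+3\lambda\bar g\langle\gamma\rangle.$$
Since $h\le G\gamma$ and $\lambda\sum_i\nu_iG_{ij}=\nu_j$, we have $\lambda\langle h\rangle\le\langle\gamma\rangle$. This proves (4).

If $\gamma=\mathbf 1_{\mathcal C}$, a walk counted by $G^\gamma$ cannot continue from a target. Hence $G^\gamma_{ij}\le G_{ij}/g_j$ for $j\in\mathcal C$, and $\lambda\langle h\rangle\le\sum_{j\in\mathcal C}\nu_j/g_j$. This proves (5). ∎

On graphs of bounded degree, the graded optimum thus lies between orders $\lambda^2$ and $\lambda$, and expanders are at the upper end.

**Proposition 1.** *Let Assumptions 1–2 hold.*

1. *On every network, $\rho^{\rm gr}\le2\lambda/(1-\kappa)$.*
2. *If $A=W$ is the simple random walk on a graph of maximum degree $\Delta$, then $\rho^{\rm gr}\ge r^2\lambda^2/(4\Delta)$.*
3. *If $A$ and $W$ are symmetric and the second largest eigenvalue of $W$ is at most $1-\theta$, with $4\lambda\le\theta\le1$, then $\rho^{\rm gr}\ge\lambda/24$.*

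*Proof.* 1) A uniform intensity $\gamma_0$ gives $u^S\le\lambda/(\lambda+r\gamma_0)\le\lambda/\gamma_0$. So (3) is positive for $\gamma_0=\min\{1,2\lambda/(1-\kappa)\}$.

2) Take $\nu_i=\deg i$. Walks of length two give $\sum_i\nu_i(g_i-1)\ge r^2n$. Apply (4) with $\lambda\bar g\le1$.

3) In the notation of the previous proof, $1-u_i^{S_i}\le h_i+\lambda\sum_{j<i}G_{ij}$. Sum the inequalities $\delta_i(S_i)>0$ over $i\in X=\{1,\dots,k\}$, where $k=\lfloor n/2\rfloor$. The action terms total at most $\kappa(\mathbf 1_X^\top A\mathbf 1_X-k)\le0$. Hence
$$2\sum_ih_i>k-\lambda\mathbf 1_X^\top G\mathbf 1_X\ge k\Big(1-\frac kn-\frac\lambda\theta\Big)\ge\frac n{12}.$$
Conclude with $\lambda\sum_ih_i\le\sum_i\gamma_i$. ∎

## IV. Graded Input on Lattices

From now on, $A=W$ is the simple random walk on the torus $(\mathbb Z/N\mathbb Z)^d$, with $d$ and $\beta\in(1/3,1]$ fixed. We write $\rho\simeq\varphi(\lambda)$ if both $\liminf_{N\to\infty}\rho/\varphi(\lambda)$ and $\limsup_{N\to\infty}\rho/\varphi(\lambda)$ tend to $1$ as $\lambda\to0$.

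The definition of $G^\gamma$ and identity (2) remain valid on $\mathbb Z^d$. There we set
$$g=G_{00},\qquad p(v)=\lambda G_{0v}.$$
Thus $p$ is an even probability distribution with $p(0)=\lambda g$. For fixed $\lambda$, the torus values $g_i$ tend to $g$ as $N\to\infty$. Classically [12], as $\lambda\to0$, we have $g\sim(2\lambda)^{-1/2}$ for $d=1$ and $g\sim\pi^{-1}\log(1/\lambda)$ for $d=2$. For $d\ge3$, $g$ tends to a finite limit larger than $1$.

Call an input $\gamma$ on $\mathbb Z^d$ *eroding* if every finite nonempty $S$ contains a site $i$ that has at most $d$ neighbors in $S$ and satisfies $2u_i^S<1+\lambda$.

**Lemma 2.** *Let $\gamma$ be eroding and $N\ge3$. On the torus $\{0,\dots,N-1\}^d$, use intensity $1$ at sites with a zero coordinate and $\gamma$ elsewhere. This input is successful, and the modification adds at most $d/N$ to the input per agent.*

*Proof.* By Remark 2, a blocking set $S$ lies in the box $\{1,\dots,N-1\}^d$. Walks contributing to $u^S$ on the torus stay in this box, so $u^S$ is at most its value on $\mathbb Z^d$. At the site $i$ given by the definition, $(Ax^S)_i\ge0$. Then (3) is positive, a contradiction. ∎

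**Theorem 2.** *Under Assumptions 1–2, for every $d\ge1$,*
$$\frac{\lambda^2(g-1)}{1+3\lambda g}\le\liminf_{N\to\infty}\rho^{\rm gr}\le\limsup_{N\to\infty}\rho^{\rm gr}\le\frac{\lambda^2(g-1)}{r\,(1-\lambda(g-1))}.$$
*In particular, $\rho^{\rm gr}\simeq\lambda^2(g-1)$.*

*Proof.* The lower bound follows from (4). For a uniform intensity $\gamma_0$ on $\mathbb Z^d$, the kernel $G^\gamma$ is even and translation invariant. Its rows sum to $1/(\lambda+r\gamma_0)$, and its diagonal is at most $g$.

Let $i$ be the lexicographically largest site of a finite set $S$. For each $v\ne0$, at most one of $i\pm v$ belongs to $S$. Hence $i$ has at most $d$ neighbors in $S$, and
$$2u_i^S\le\frac\lambda{\lambda+r\gamma_0}+\lambda g.$$
This is less than $1+\lambda$ whenever $\gamma_0$ exceeds the stated upper bound, so Lemma 2 applies. If that bound is at least $1$, it holds trivially. The last claim follows from $\lambda g\to0$. ∎

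## V. Binary Input on Lattices

**Theorem 3.** *Under Assumption 1, for fixed $\beta\in(1/3,1]$,*
$$\rho^{\rm bin}\simeq\lambda^2g(g-1)\quad\text{if }d\ge2,\qquad\qquad\rho^{\rm bin}\simeq\frac{\sqrt{2\lambda}}{\log(1/\lambda)}\quad\text{if }d=1.$$

Table I compares Theorems 2 and 3. None of the leading terms depends on $\beta$.

| $d$ | $\rho^{\rm gr}$ | $\rho^{\rm bin}$ | ratio |
|---|---|---|---|
| 1 | $\lambda^{3/2}/\sqrt2$ | $\sqrt{2\lambda}/\Lambda$ | $2/(\lambda\Lambda)$ |
| 2 | $\lambda^2\Lambda/\pi$ | $\lambda^2\Lambda^2/\pi^2$ | $\Lambda/\pi$ |
| 3 | $0.516\ldots\lambda^2$ | $0.783\ldots\lambda^2$ | $1.516\ldots$ |

*Table I. Leading terms on large tori as $\lambda\to0$, with $\Lambda=\log(1/\lambda)$.*

For $d=2,3$, a set of the claimed density leaves most agents much farther than $\lambda^{-1/2}$ from every target, so it cannot imitate a uniform broadcast locally. We instead place the targets in thin parallel slabs, which pull a front forward. Between the slabs, the curvature of the front overcomes the echo.

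Motion by curvature under thresholding goes back to [9], and its pinning by a lattice is studied in [10]. We avoid pinning by letting the front skip slopes close to fractions with small denominators.

### A. Two Estimates for $d\ge2$

All asymptotics refer to $\lambda\to0$. Write $v=(v_1,v_\perp)$ and set
$$\ell=\lambda^{-1/2},\qquad\Lambda=\log(1/\lambda),\qquad\sigma=\Lambda^{-1/4},\qquad E=\ell\Lambda^{1/8},\qquad E'=\ell\Lambda^2.$$
At scale $\ell$, the distribution $p$ approaches the probability density
$$\mathcal K(\xi)=\int_0^\infty e^{-t}\Big(\frac d{2\pi t}\Big)^{d/2}e^{-d|\xi|^2/(2t)}\,dt.$$
Let $\alpha=\int_{\mathbb R^{d-1}}\xi_2^2\,\mathcal K(0,\xi_\perp)\,d\xi_\perp$, which is positive and finite.

Put $m=1$ for $d=2$ and $m=\lceil\Lambda\rceil$ for $d\ge3$, so that $mg\asymp\Lambda$. Define
$$L_s(v)=v_1+sv_2+v_3/m,$$
where, here and below, the third coordinate is omitted if $d=2$. The set of *good slopes* is
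$$\Sigma=\big\{s\in[0,\sigma]:\ \operatorname{dist}(kms,\mathbb Z)\ge\Lambda^{1/3}/\ell\ \text{ for all integers }1\le k\le\ell\Lambda^{-2/3}\big\}.$$
This set is closed. Each $k$ excludes measure at most $2(\sigma+1/k)\Lambda^{1/3}/\ell$, so its Lebesgue measure satisfies $|\Sigma|\sim\sigma$.

The following two lemmas are proved in the Appendix. The first quantifies the effect of curvature.

**Lemma 3.** *Let $\chi=\chi(\lambda)>0$ satisfy $\chi\ell\to0$.*

*(a) Uniformly in $s\in[0,\sigma]$,*
$$2p\{v:L_s(v)\le\chi v_2^2/2\}\le1+(1+o(1))\alpha\chi\ell+O(\Lambda/\ell).$$

*(b) If also $\chi\ge cg\ell^{-3}$ for a constant $c>0$, then, uniformly in $s\in\Sigma$,*
$$p\{v:|L_s(v)|<\chi v_2^2/2\}\ge(1-o(1))\alpha\chi\ell.$$

The second quantifies the effect of a sparse grid of targets. As in the homogenization of small absorbing obstacles [11], each target acts through its capacity, here $1/g$. Let
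$$D=\Big\lceil\big(\Lambda^{1/2}/(\lambda g)\big)^{1/d}\Big\rceil=o(\ell),\qquad b=\frac1{\lambda gD^d}\sim\Lambda^{-1/2}.$$

**Lemma 4.** *Suppose that $\mathcal C$ contains all sites of $D\mathbb Z^d$ within distance $E$ of $i$, and that $U-i$ contains $\{v:v_1<-2\sigma|v_\perp|\}$. Then, for $\gamma=\mathbf 1_{\mathcal C}$, uniformly in $i$, $U$ and $\mathcal C$,*
$$2u_i^U\le2p(U-i)-(1-o(1))b.$$

### B. Proof of Theorem 3 for $d\ge2$

The lower bound follows from (5), because $\lambda g^2\to0$. For the upper bound, fix $\varepsilon\in(0,1)$, take $\lambda$ small, and define three curvatures:
$$\chi_0=\frac{(1+\varepsilon)\lambda(g-1)}{\alpha\ell},\qquad\chi_1=\frac1{\ell\Lambda^3}>\chi_0,\qquad\chi_-=\frac{(1-\varepsilon)b}{\alpha\ell}.$$

*The front.* On an interval $[0,P]$, let $\omega(t)=\chi_1$ within distance $2E'$ of the endpoints and $\omega(t)=\chi_0$ elsewhere. Choose $P$ so that $\int_0^P\omega=|\Sigma|$. Since $4E'\chi_1=4/\Lambda=o(\sigma)$, this is possible and $P\sim\sigma/\chi_0$.

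For $t\in[0,P]$, let $s(t)$ be the smallest $s\in\Sigma$ with $|\Sigma\cap[0,s]|=\int_0^t\omega$. Then
$$s(t')-s(t)\ge\int_t^{t'}\omega\qquad(0\le t\le t'\le P). \tag{7}$$
On $[P,P+P']$, let $s$ decrease linearly at rate $\chi_-$ from $s(P)$ to $s(0)$. Thus $P'\sim\sigma/\chi_-\asymp\ell\Lambda^{1/4}$. Extend $s$ with period $P+P'$, and let $\mathcal I$ be the union of the decreasing stretches. Define
$$\psi(t)=\int_0^ts,\qquad f(j)=j_1+\psi(j_2)+j_3/m.$$

*The target set.* Let
$$\mathcal C=\{j\in D\mathbb Z^d:\ \operatorname{dist}(j_2,\mathcal I)\le2E\}.$$
Since $D$ and $E$ are $o(P')$, the upper density of $\mathcal C$ is at most
$$\frac{P'+4E+D}{D^dP}\sim\lambda gb\,\frac{\chi_0}{\chi_-}=\frac{1+\varepsilon}{1-\varepsilon}\,\lambda^2g(g-1).$$
As $\varepsilon$ is arbitrary, by Lemma 2 it suffices to show that $\mathbf 1_{\mathcal C}$ is eroding for small $\lambda$.

Let $S$ be finite and nonempty, and let $i$ be the lexicographically largest maximizer of $f$ on $S$. Since $f$ is non-decreasing in each coordinate, none of the $d$ neighbors $i+e_k$ lies in $S$. Put $s=s(i_2)$. We bound $u_i^S$ in two cases.

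*Near the slabs.* Suppose $\operatorname{dist}(i_2,\mathcal I)\le E$, and let $U=\{j:f(j)\le f(i)\}\supseteq S$. Because $0\le s(t)\le\sigma$, Lemma 4 applies to $U$. The function $s(t)+\chi_-t$ is non-decreasing, so
$$\psi(i_2+v_2)-\psi(i_2)\ge sv_2-\chi_-v_2^2/2.$$
Hence $U-i\subseteq\{v:L_s(v)\le\chi_-v_2^2/2\}$. Lemmas 3(a) and 4 give
$$2u_i^S\le2u_i^U\le1+(1-\varepsilon)b-b+o(b)<1.$$

*Away from the slabs.* Otherwise, set $(\chi,R)=(\chi_1,E)$ if $\operatorname{dist}(i_2,\mathcal I)\le E'$, and $(\chi,R)=(\chi_0,E')$ if not. In both cases $s\in\Sigma$ and, modulo the period, $\omega\ge\chi$ on $[i_2-R,i_2+R]$. By (7),
$$i+v\in S,\ |v|\le R\quad\Longrightarrow\quad L_s(v)\le-\chi v_2^2/2.$$

Let $H=\{v:|L_s(v)|<\chi v_2^2/2\}$, and consider $0<|v|\le R$. If $v\in H$, neither of $i\pm v$ lies in $S$. In any case at most one does. Indeed, if both did, then $v_2=0=L_s(v)$ and $f(i\pm v)=f(i)$, contradicting the lexicographic choice of $i$. Pairing $v$ with $-v$ therefore yields
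$$2u_i^S\le2p(S-i)\le1+\lambda g-p(H)+2p\{|v|>R\}. \tag{8}$$
By (10) in the Appendix, the last term is $O(e^{-cR/\ell})$. We now apply Lemma 3(b).

- For $(\chi_1,E)$, we have $p(H)\ge(1-o(1))\alpha\Lambda^{-3}$. Both $\lambda g$ and the tail are $o(\Lambda^{-3})$.
- For $(\chi_0,E')$, we have $p(H)\ge(1+\varepsilon-o(1))\lambda(g-1)$. The tail is $o(\lambda)$, and $g-1$ is bounded away from zero.

In either case, (8) gives $2u_i^S<1+\lambda$. All estimates are uniform in $S$, so $\mathbf 1_{\mathcal C}$ is eroding. ∎

### C. Proof of Theorem 3 for $d=1$

Here $p(v)=p_0\zeta^{|v|}$, where $\zeta\in(0,1)$ solves $r(\zeta+\zeta^{-1})=2$ and $p_0=(1-\zeta)/(1+\zeta)\sim\sqrt{\lambda/2}$. Set
$$M=\frac{2\log p_0}{\log\zeta}\sim\frac{\log(1/\lambda)}{\sqrt{2\lambda}}.$$

*Upper bound.* Place targets with gaps at most $M-1$, and suppose that $S$ is blocking. Take consecutive targets $0$ and $M'$ with a site of $S$ between them. Let $a\le a'$ be the extreme sites of $S$ in this gap. After a reflection, we may assume $a+a'\le M'$. Contributing walks avoid $0$, so the reflection principle gives
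$$2u_a^S\le2\sum_{j=a}^{a'}\big(p(j-a)-p(j+a)\big)=(1+p_0)(1-\zeta^{2a})(1-\zeta^{a'-a+1}).$$
The two exponents sum to at most $M$, so one of the two powers is at least $\zeta^{M/2}=p_0$. Hence $2u_a^S\le1-p_0^2$. Since $a-1\notin S$, we get $\delta_a(S)>0$, a contradiction.

*Lower bound.* Let $a$ be the least integer with $\zeta^{2a}\le p_0/6$, so that $4a\sim M$. Suppose that $1,\dots,4a-1$ are untargeted. We show that $S=\{a,\dots,3a\}$ is blocking.

Adding targets only decreases $u^S$, so we may assume that $0$ and $4a$ are targeted. By reflection and a union bound, for small $\lambda$,
$$2u_a^S\ge2\sum_{j=a}^{3a}\big(p(j-a)-p(j+a)-p(7a-j)\big)\ge(1+p_0)(1-3\zeta^{2a})\ge1+\lambda.$$
The same holds at $3a$. On $S$ we have $\mathbf 1-u^S=rW(\mathbf 1-u^S)\ge0$, so $\mathbf 1-u^S$ is convex there and the bound extends to all of $S$. Also $(Ax^S)_i\le0$ on $S$. Thus $S$ is blocking, and for large $N$ a successful target set has at least $N/(4a)$ elements. ∎

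## VI. Conclusion

On large tori with homogeneous agents and small $\lambda$, the minimal broadcast is determined to leading order by the echo $\lambda(g-1)$ of an agent's own action. For $d\ge2$, a binary target supplies only the share $1/g$ of the effect of the same input spread thinly. Even so, the required fraction is quadratic in $\lambda$, up to logarithms when $d=2$, whereas on expanders it is at least linear.

The bounds in Theorems 1 and 2 hold for every feasible $\lambda$. The construction in Theorem 3 is asymptotic, and we do not claim that it is efficient for moderate $\lambda$. Our results concern the size of the input and not its duration. The optimal time-integrated effort on lattices remains open, as does the case of heterogeneous agents.

## Appendix

*Kernel estimates.* Let $d\ge2$, and let $P_k$ be the $k$-step law of the simple random walk. We use two classical facts [12], [13]:

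- For $k\ge1$, $P_k(v)\le Ck^{-d/2}e^{-c|v|^2/k}$.
- Uniformly over $v$ of the same parity as $k$, $P_k(v)=2(d/(2\pi k))^{d/2}e^{-d|v|^2/(2k)}+o(k^{-d/2})$.

Since $p=\lambda\sum_kr^kP_k$, dominated convergence gives
$$\ell^dp(v)=\mathcal K(v/\ell)+o(1), \tag{9}$$
uniformly for $v/\ell$ in compact subsets of $\mathbb R^d\setminus\{0\}$.

Next, use $r^k\le\ell k^{-1/2}e^{-k/(2\ell^2)}$ and $k/(2\ell^2)+c|v|^2/(2k)\ge\sqrt c\,|v|/\ell$. Together with $\sum_kk^{-(d+1)/2}e^{-c|v|^2/(2k)}=O(|v|^{1-d})$, these give, with new constants,
$$p(v)\le C\ell^{-1}|v|^{1-d}e^{-c|v|/\ell}\qquad(v\ne0). \tag{10}$$

*Proof of Lemma 3.* (a) By evenness, $p\{L_s<0\}\le1/2$. For each $v_\perp$, at most $1+\chi v_2^2/2$ values of $v_1$ satisfy $0\le L_s(v)\le\chi v_2^2/2$. Let $p^*(v_\perp)$ be the largest value of $p$ among these points, or zero if there are none. By (10) and $p(0)=\lambda g$,
$$\sum_{v_\perp}p^*(v_\perp)=O(\Lambda/\ell).$$
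When $v_\perp/\ell$ is bounded, these points have $v_1=o(\ell)$, uniformly in $s$. We use (9) on compact annuli, and (10) near zero and infinity, to obtain
$$\sum_{v_\perp}v_2^2\,p^*(v_\perp)\le(\alpha+o(1))\ell.$$
Combining the three bounds proves (a).

(b) Put $\tau=\chi\ell^2\ge cg/\ell$. The lattice
$$\mathcal L=\{(L_s(v)/\tau,\ v_\perp/\ell):v\in\mathbb Z^d\}$$
has covolume $1/(\tau\ell^{d-1})$. We first show that its covering radius tends to zero uniformly in $s\in\Sigma$.

By Dirichlet's theorem, there are coprime integers $a,q$ with $1\le q\le\ell\Lambda^{-1/3}$ and $|qms-a|<\Lambda^{1/3}/\ell\le1/q$. As $s$ is good, $q>\ell\Lambda^{-2/3}$. For $0\le k<q$, the number $kms$ is within $1/q$ of $ka/q$. So every real number is within $2/(mq)$ of some $ks+j/m$ with $0\le k<q$ and $j\in\mathbb Z$.

Each such number equals $L_s(v')$ for some $v'\in\mathbb Z^d$ with $|v'_\perp|\le q+m=o(\ell)$. Moreover, $mg\asymp\Lambda$ gives $2/(mq\tau)=O(\Lambda^{-1/3})$. To approximate a point $(\eta,\xi_\perp)$, first choose $v$ with $v_\perp$ nearest to $\ell\xi_\perp$. Then add a vector $v'$ as above with $L_s(v')$ within $2/(mq)$ of $\tau\eta-L_s(v)$. This proves the claim on the covering radius.

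The Voronoi cells of $\mathcal L$ therefore shrink uniformly. For fixed $T$, Riemann sums over $\mathcal L$ converge on the region
$$\{|\eta|<\xi_2^2/2,\ \ 1/T\le|\xi_\perp|\le T\}.$$
There $v_1=o(\ell)$, so $\ell^dp(v)=\mathcal K(0,\xi_\perp)+o(1)$ by (9). The corresponding points $v$ have total mass
$$\frac\tau\ell\Big(\int_{1/T\le|\xi_\perp|\le T}\xi_2^2\,\mathcal K(0,\xi_\perp)\,d\xi_\perp+o(1)\Big).$$
Since $\tau/\ell=\chi\ell$ and $T$ is arbitrary, (b) follows. ∎

*Proof of Lemma 4.* By monotonicity, we may assume that $\mathcal C$ consists exactly of the sites of $D\mathbb Z^d$ within distance $E$ of $i$. Write $u=u^U$ and $u_j^0=p(U-j)$. By (2),
$$u_k=u_k^0-\sum_{j\in\mathcal C}G_{kj}\,q_j,\qquad q_j=r(Wu)_j\ge0. \tag{11}$$
At a target $j$ we have $0\le u_j\le\lambda$, so (11) implies $q_j\le1/g$. By (10), $\sum_{v\in D\mathbb Z^d\setminus\{0\}}p(v)=O(D^{-d})$. Using (11) at $j$ again,
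$$gq_j\ge u_j^0-\lambda-\frac1g\sum_{j'\in\mathcal C\setminus\{j\}}G_{jj'}\ge u_j^0-\lambda-O(b).$$

Let $\Phi(t)=\int_{\xi_1<-t}\mathcal K(\xi)\,d\xi$, and fix $T>1$. The hypothesis on $U$ and (9) give
$$u_j^0\ge\Phi\big((j_1-i_1)/\ell\big)-o(1),$$
uniformly for $|j-i|\le T\ell$. In (11) with $k=i$, keep only the targets with $\ell/T\le|j-i|\le T\ell$. Since $D=o(\ell)$ and $\ell=o(E)$, they form a Riemann sum, and
$$u_i^0-u_i\ge\frac1{\lambda gD^d}\Big(\int_{1/T\le|\xi|\le T}\mathcal K(\xi)\Phi(\xi_1)\,d\xi-o(1)\Big).$$
The prefactor is $b$. As $\mathcal K$ is even and $\Phi(t)+\Phi(-t)=1$, the integral tends to $1/2$ as $T\to\infty$. ∎
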